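\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\tg}{\mathbf{T}}
\newcommand{\cls}{\mathfrak{S}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Critical Speed of Moving and Deforming Mazes\\ for Range-Based Robot Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how fast planar obstacles of arbitrary shape may move and deform before a robot can no longer be guaranteed to reach its target. The obstacles are finitely many smooth Jordan domains that keep a fixed clearance from themselves, from one another and from the target. Each has perimeter at most $p$, in units of the clearance, and its normal speed is at most $\lambda$ times the top speed of the robot. If $\lambda\le c\ln p/p$, a differential drive robot with exact readings of the distance to the nearest obstacle and of the target bearing arrives safely, with probability one, in every such scene that is fixed in advance. With a single obstacle, a deterministic law with odometry does so within an explicit time. If $p$ is large and $\lambda\ge C\ln p/p$, one deforming obstacle can hold the robot forever, although the exit is never closed and even if the robot knows the whole future. For deterministic causal controllers among arbitrarily many obstacles, the critical order is $1/p$ instead.
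\end{abstract}

\section{Introduction}

A navigation law must keep the robot away from the obstacles, and it must bring the robot to the target. In steady planar scenes, very poor sensors suffice for both. The Bug algorithms \cite{LS87} find the target among obstacles of any shape by touch. For nonholonomic vehicles with range-only sensing, convergence was proved for convex obstacles in \cite{MTS11} and, using random choices of the turn direction, for an arbitrary steady maze in \cite{MHS11}.

Much less is known when obstacles move and deform. The sliding mode laws of \cite{MWS12,WMS13} bring the robot to a prescribed distance from a deforming obstacle and make it overtake the nearest boundary point. Whether the robot ever gets past the obstacle is a separate question, which \cite{WMS13} discusses only for steady scenes. The global guarantees that we know for dynamic scenes restrict the shapes and the spacing of the obstacles. The closest work is \cite{MHS14}. It proves steady progress for a robot with a panoramic view among sufficiently spaced convex obstacles, and it calls deforming mazes ``uncharted territory''.

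This paper treats deforming mazes. Let $p$ bound the perimeter of each obstacle, in units of the clearance, and let $\lambda$ bound the ratio of the normal speed of the obstacles to the speed of the robot. If $\lambda p$ is small, the scene hardly changes while the robot goes round an obstacle, and static arguments apply. One might therefore expect the critical ratio to be of order $1/p$. We show that its order is $\ln p/p$. Near this threshold the walls may travel many corridor widths during one lap, so a map of the maze is useless by the time it is finished. Nevertheless, below the threshold a randomized law without parameters reaches the target among any finite number of obstacles, provided that their motion does not depend on its random choices. A deterministic law does so for one obstacle. Above the threshold no sensor, computation or forecast gives a guarantee. We also show that among many obstacles, deterministic causal controllers fail already at order $1/p$. So randomization, which \cite{WMS13,MHS11} recommend for steady mazes, becomes indispensable in deforming ones.

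The logarithm comes from an area bound. A material arc of the boundary can stretch exponentially for a short while, but it soon runs out of room and can then grow only linearly. The robot is thus in the position of the worm on a stretching rubber rope \cite{Gar82}, whose progress is a harmonic series. The matching trap is a corridor that is folded into a Peano-type curve \cite{Sag94} just ahead of the robot and unfolded behind it, so that every scale costs the same length of wall.

Several ingredients are borrowed. The law for $\lambda\le c/p$ is Bug1 from \cite{LS87}. The growth of the set of reachable obstacles in the proof of Theorem~\ref{th.rand} resembles flooding in dynamic networks \cite{KLO10}. Drifting staggered segments were used in \cite[Section~5.1]{MHS14} to defeat one particular law; Theorem~\ref{th.det} turns them into a closed barrier that defeats every deterministic causal controller.

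Sections~\ref{s.model}--\ref{s.ass} describe the model, the algorithms and the assumptions. The results are stated in Section~\ref{s.res} and proved in Section~\ref{s.proof}.

\section{System Model and Problem Statement}\label{s.model}

We use the differential drive robot of \cite{WMS13}. Its position $r\in\br^2$ and heading $\theta$ obey
\begin{equation}\label{robot}
\dot r=v\,(\cos\theta,\sin\theta),\qquad \dot\theta=u,\qquad |v|+L|u|\le V,\qquad r(0)=r_0 .
\end{equation}
The plane contains a steady target $\tg$ and obstacles $D_1(t),\dots,D_N(t)$ with union $D(t)$. We put $d(r,t):=\dist(r,D(t))$. The robot \emph{succeeds} if $r(t_f)=\tg$ at some time $t_f$ and $d(r(t),t)\ge d_{\rm safe}$ until then.

Let $d_0$ be the distance at which obstacles are to be bypassed. We assume that $L\le d_0$ and $0<d_{\rm safe}\le d_0/2$, and we choose units so that
\[
d_0=1,\qquad V=1 .
\]
Unless otherwise stated, the origin is at $\tg$.

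The robot measures $\min\{d,2\}$ and the bearing of $\tg$, and it recognizes arrival at $\tg$. Measurements and motions are exact. The two deterministic laws below also use the position of the robot relative to $\tg$, which follows from the bearings by dead reckoning and triangulation. The robot senses no velocities and cannot tell one obstacle from another.

\section{Navigation Algorithms}\label{s.alg}

The controller works in \emph{ticks} of $15$ time units. By turning on the spot, the robot \eqref{robot} can trace any three consecutive segments of length at most $1$ in one tick; it waits for the rest of the tick. Put $h:=10^{-3}$. There are three maneuvers.

\begin{description}
\item[Step] (one tick). From its position $x$, the robot visits $x+he_1$ and $x+he_2$, where $e_1,e_2$ is its own orthonormal frame. The three range readings give the forward difference estimate $g$ of $\nabla d$. With $d$ the reading at $x$, it then goes to
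\begin{equation}\label{step}
x'=x-(d-1)g+\sigma h g^{\perp}.
\end{equation}
Here $\perp$ is counterclockwise rotation through $\pi/2$. The step is \emph{forward}, \emph{backward} or \emph{neutral} if $\sigma=1$, $-1$ or $0$, respectively.

\item[Dash.] The robot advances by $h$ towards $\tg$ in every tick. The dash ends on arrival at $\tg$, or when the reading at the end of a tick is less than $1-8h$. In the latter case we say that it is \emph{stopped} by the nearest obstacle, and one neutral step is appended.

\item[Search of a disc $B$.] From $x\in B$, the robot explores the grid $(x+h\bz^2)\cap B$ depth first, one edge per tick. A node is \emph{accepted} if the reading at the first visit is at least $1-8h$. From any other node the robot retreats at once. A completed search ends at $x$.
\end{description}

Each of the following laws starts with a dash and terminates at $\tg$. The parameters $\nu,\tau,\Delta$ are specified in Section~\ref{s.res}.

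\begin{description}
\item[Law R] (random). Repeatedly choose a forward step, a backward step or a dash, independently and with equal probabilities.

\item[Law B] (Bug1). Make $\nu$ forward steps. Retrace the polygon formed by their end-points, one edge per tick, to its vertex nearest to $\tg$. Dash, and repeat.

\item[Law S] (survey and search). Make $\tau$ forward steps, and let $z$ be the nearest to $\tg$ among their starting points. Continue with forward steps. After each one that ends in the disc $B$ of radius $6\Delta$ about $z$, search $B$. As soon as a search accepts a node $x$ with
\begin{equation}\label{exit}
\|x\|\le\max\{\|z\|-\Delta,\,1\},
\end{equation}
abandon the search and dash.
\end{description}

\section{Main Assumptions}\label{s.ass}

As in \cite{WMS13}, the obstacles are described by a configuration map.

\begin{assumption}\label{a.smooth}
$D(t)=\Phi(D_*,t)$ for $t\ge0$, where $D_*$ is a finite union of disjoint compact domains bounded by smooth Jordan curves. The map $\Phi$ is smooth, and each $\Phi(\cdot,t)$ is an orientation preserving embedding of a neighborhood of $D_*$.
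\end{assumption}

The next assumption keeps all passages open and the target uncovered.

\begin{assumption}\label{a.clear}
At any time $t$, every point $r$ with $d(r,t)<2$ has a unique nearest point in $D(t)$, and $d(\tg,t)\ge2$. Moreover, $d(r_0,0)\ge1$.
\end{assumption}

It implies that distinct obstacles are at least $4$ apart, and that the target would be reachable if the scene were frozen at any instant. Walls may be arbitrarily thin.

\begin{assumption}\label{a.size}
At any time, each obstacle has perimeter at most $p$, and the normal velocity of its boundary is at most $\lambda$ in absolute value.
\end{assumption}

A \emph{scene} consists of $D(\cdot)$, $r_0$ and $\tg$. It is a fixed function of time, so it does not respond to the random choices of the robot. For $p\ge3$ and $\lambda>0$, let $\cls(p,\lambda)$ be the class of scenes satisfying Assumptions~\ref{a.smooth}--\ref{a.size}. No bound is imposed on the number of obstacles, their accelerations or the region they visit.

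\section{Tuning Controller Parameters and the Main Results}\label{s.res}

Throughout, $c>0$ is a sufficiently small absolute constant, $p_0$ is a sufficiently large one, and $C$ stands for absolute constants that may differ from place to place. Law~R has no parameters. For the other laws we put
\begin{equation}\label{tune}
\varepsilon:=\Big\lfloor\frac1{15\lambda}\Big\rfloor^{-1},\quad
K:=\big\lceil e^{352\varepsilon p/h}\big\rceil,\quad
\tau:=\frac K\varepsilon,\quad \Delta:=2K+1,\quad \nu:=\Big\lceil\frac{12p}h\Big\rceil .
\end{equation}
The number $\varepsilon\in[15\lambda,30\lambda]$ bounds the displacement of the boundary in one tick. If $p\ge 3$ and $\lambda\le c\ln p/p$, then $K\le2p^{1/8}$, and so
\begin{equation}\label{small}
\varepsilon\le K^4\varepsilon\le480\,c\,p^{-1/2}\ln p\le480\,c .
\end{equation}
Thus the choice of $c$ makes $K^4\varepsilon$ as small as needed. In particular, $\varepsilon\le h^2$.

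\begin{theorem}\label{th.rand}
Let $p\ge3$ and $\lambda\le c\ln p/p$. In every scene from $\cls(p,\lambda)$, Law~R always respects the safety margin and reaches the target with probability one.
\end{theorem}

\begin{theorem}\label{th.time}
Let $p\ge3$.
\begin{enumerate}
\item[(i)] If $\lambda\le c/p$, Law~B succeeds in every scene from $\cls(p,\lambda)$, with $t_f\le Cp\,(1+\|r_0-\tg\|)$.
\item[(ii)] If $c/p\le\lambda\le c\ln p/p$, Law~S succeeds in every scene from $\cls(p,\lambda)$ that has one obstacle, with $t_f\le C\big(\|r_0-\tg\|+p\,e^{C\lambda p}\big)$.
\end{enumerate}
\end{theorem}

The next two theorems show that these speed bounds have the best possible order. They hold for any robot of speed at most $1$ and any safety margin.

\begin{theorem}\label{th.trap}
Let $p\ge p_0$ and $\lambda\ge C\ln p/p$. Then $\cls(p,\lambda)$ contains a scene with one obstacle in which no collision-free path of speed at most $1$ leads from $r_0$ to $\tg$. All material points of this obstacle have speed at most $\lambda$.
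\end{theorem}

A deterministic controller is \emph{causal} if the trajectory up to any time is determined by the scene up to that time. Such a controller may see the entire present and past of the scene.

\begin{theorem}\label{th.det}
Let $p\ge p_0$ and $\lambda\ge C/p$. Every deterministic causal controller fails in some scene from $\cls(p,\lambda)$ in which all obstacles are ellipses.
\end{theorem}

\begin{corollary}
For $p\ge p_0$, the supremum of those $\lambda$ for which one causal controller succeeds almost surely in all scenes from $\cls(p,\lambda)$ of the indicated kind has the following order:
\begin{center}
\begin{tabular}{l|cc}
 & one obstacle & finitely many obstacles\\ \hline
deterministic controllers & $\ln p/p$ & $1/p$\\
randomized controllers & $\ln p/p$ & $\ln p/p$
\end{tabular}
\end{center}
These orders are the same for the sensors of Section~\ref{s.model} and for complete observation of the scene.
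\end{corollary}

\begin{remark}
Take $\lambda=C\ln p/p$ and $p$ large in Theorem~\ref{th.trap}. By Lemma~\ref{l.step} below, the robot can follow the wall forever and gain on it at every step, yet it never gets round the obstacle. So perpetual overtaking, the kind of conclusion reached in \cite{WMS13}, does not by itself give target reaching.
\end{remark}

\begin{remark}
The thresholds refer to the worst case over all shapes; special scenes admit much faster obstacles \cite{MHS14}. We have not optimized the constants, and we claim no efficient time bound for Law~R.
\end{remark}

\section{Proofs of Theoretical Results}\label{s.proof}

In Sections~\ref{s.lap} and~\ref{s.pos}, time is counted in ticks, the scene belongs to $\cls(p,\lambda)$, and $\lambda\le c\ln p/p$.

\subsection{Going round a deforming obstacle}\label{s.lap}

We start with standard consequences of the assumptions; see \cite{Fed59} for sets with unique nearest points. The distance to any obstacle is $1$-Lipschitz in $r$ and $\varepsilon$-Lipschitz in $t$. The function $d$ is smooth where $0<d<2$. Its level curves have curvature $\kappa/(1+\kappa d)$, where $\kappa\ge-1/2$ is the curvature of the boundary. Hence $\|\nabla^2d\|\le2$ in the strip $|d-1|\le1/2$.

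The set $\{d=1\}$ consists of one Jordan curve $\Gamma_i(t)$ for each obstacle. This curve has curvature at most $1$ in absolute value and length at most $p+2\pi\le4p$. The \emph{foot} of a point of the strip is its normal projection onto $\{d=1\}$. The projection increases lengths by a factor of at most $2$. The normal segments that fill the strip are disjoint, and integration along them gives:
\begin{equation}\label{area}
\text{the part of the strip over an arc of $\Gamma_i(t)$ has area equal to the length of the arc.}
\end{equation}

Let $\chi:\br\to[0,1]$ be smooth and supported in $(1/2,3/2)$, with $\chi(1)=1$. The flow of the field $-\chi(d)\,\partial_td\,\nabla d$ has speed at most $\varepsilon$, fixes $\tg$, and preserves the moving sets $\{d\ge1\}$ and $\Gamma_i$. Its trajectories on $\Gamma_i$ are called \emph{markers}. They are a device of the proof and are not sensed by the robot. Markers move normally to a curve of curvature at most $1$. So in $t$ ticks the length of an arc of markers changes by a factor between $e^{-\varepsilon t}$ and $e^{\varepsilon t}$.

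\begin{lemma}\label{l.step}
Let a step from $x$ to $x'$ start at time $t$ with $|d(x,t)-1|\le10h$, and let $t+1\le t'\le t+h^2/\varepsilon$. Then $d\ge1/2$ during the step and $|d(x',t')-1|\le h$. Let the markers $y$ and $y'$ be the feet of $x$ at time $t$ and of $x'$ at time $t'$. At time $t$, they are joined by an arc whose signed counterclockwise length differs from $\sigma h$ by at most $h/2$.
\end{lemma}

\begin{proof}
Put $\mathbf n:=\nabla d(x,t)$. Each component of $g-\mathbf n$ is at most $h+\varepsilon/h\le2h$ in absolute value, so $\|g-\mathbf n\|\le3h$. The step stays within $12h$ of $x$ and is therefore safe. Since $y(t)=x-(d-1)\mathbf n$, formula \eqref{step} gives $\|x'-y(t)-\sigma h\mathbf n^\perp\|\le33h^2$. Hence $x'$ is within $34h^2$ of the point $y^+$ that lies at signed arc length $\sigma h$ from $y(t)$. It follows that $|d(x',t')-1|\le35h^2\le h$. Consequently $\|y'(t)-x'\|\le36h^2$ and $\|y'(t)-y^+\|\le70h^2$. The projection of the chord from $y^+$ to $y'(t)$ has length at most $140h^2<h/2$.
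\end{proof}

Let $m_i(t):=\dist(\tg,D_i(t))$, and $m_S:=\min_{i\in S}m_i$ for a set $S$ of obstacles. The distance from $\tg$ to $\Gamma_i(t)$ is $m_i(t)-1$.

\begin{lemma}\label{l.dash}
A dash that starts with $d\ge1-8h$ keeps $d\ge1-10h$ until it ends. Suppose in addition that it starts at time $t$ from a point $x$ with $\|x\|\le m_S(t)-1+8h$. Then it is not stopped by an obstacle from $S$. If it is stopped by $D_i$ after $f$ ticks, then $m_i(t+f)<m_S(t)-hf$.
\end{lemma}

\begin{proof}
In one tick, $d$ changes by at most $h+\varepsilon\le2h$. This gives the first claim. After $j$ ticks, the distance to the obstacles from $S$ is at least $m_S(t)-\varepsilon j-(\|x\|-hj)\ge1-8h$. Finally, $m_i(t+f)<\|x\|-hf+1-8h\le m_S(t)-hf$.
\end{proof}

By these lemmas, an initial dash followed by any succession of steps and dashes is safe, and $|d-1|\le h$ between the maneuvers.

A \emph{tour} is a succession of forward steps $x_0\to x_1\to\cdots$ that start at integer times $t_0<t_1<\cdots$, where $|d(x_0,t_0)-1|\le h$ and $t_{j+1}-t_j\le h^2/\varepsilon$. Between the steps the robot may make round trips. By Lemma~\ref{l.step}, all feet lie on one curve $\Gamma=\Gamma_i$. The $j$th step determines a counterclockwise arc of markers $\alpha_j$, whose length at time $t_j$ lies in $[h/2,3h/2]$, and $\alpha_{j+1}$ begins where $\alpha_j$ ends. We say that this step \emph{passes} the markers of $\alpha_j$. At time $t_j$, each of them is within $3h$ of both $x_j$ and $x_{j+1}$. As long as some marker has not been passed, the arcs $\alpha_j$ do not overlap.

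The following lemma is the source of the logarithm.

\begin{lemma}\label{l.lap}
Suppose that at least $1/(2\varepsilon)$ steps of a tour start in each of the windows $[t_0+(k-1)/\varepsilon,\;t_0+k/\varepsilon)$, $k=1,\dots,K$. Then every marker of $\Gamma$ is passed by a step that starts before $t_0+\tau$.
\end{lemma}

\begin{proof}
Suppose the contrary and let $t_0=0$. The steps of the $k$th window together pass an arc of markers $A_k$, and these arcs do not overlap. At time $k/\varepsilon$, the length of $A_k$ is at least
\[
\frac1{2\varepsilon}\cdot\frac h{2e}\ge\frac h{11\varepsilon}.
\]
Let $\ell_k$ be its length at time $0$. Between these times every marker moves by at most $k$. So the part of the strip over $A_k$ at time $k/\varepsilon$ lies in the $2k$-neighborhood of an arc of length $\ell_k$. The $\rho$-neighborhood of an arc of length $\ell$ has area at most $2\rho\ell+\pi\rho^2$. By \eqref{area},
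\[
\frac h{11\varepsilon}\le4k\ell_k+4\pi k^2 .
\]
By \eqref{small}, $4\pi K^2\le h/(22\varepsilon)$, whence $\ell_k\ge h/(88\varepsilon k)$. The length of $\Gamma(0)$ is therefore at least
\[
\sum_{k=1}^K\ell_k>\frac{h\ln K}{88\varepsilon}\ge4p,
\]
which is impossible.
\end{proof}

\subsection{Proofs of Theorems~\ref{th.rand} and~\ref{th.time}}\label{s.pos}

\begin{lemma}\label{l.meet}
Let the robot be within $h$ of $\Gamma_i$ at an integer time $t$. For every integer $t'\ge t+\tau$ and every point of $\Gamma_i(t')$, some sequence of $t'-t$ forward and backward steps ends within $3h$ of this point.
\end{lemma}

\begin{proof}
Let $y$ be the marker that occupies the point at time $t'$. Step forward until the next forward step would pass $y$. By Lemma~\ref{l.lap}, this occurs before $t+\tau$. The foot of the robot is then within arc length $2h$ of $y$. From then on, always step towards $y$, in either direction if the foot is $y$. By Lemma~\ref{l.step}, the arc length after each such step is at most $\frac32he^{\varepsilon}\le2h$. The robot stays within $h$ of its foot.
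\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.rand}]
Safety has already been shown. Fix an instant at which the robot makes a random choice. A \emph{plan} is a finite sequence of choices starting at this instant. We show that some plan of length at most $J:=2N^2(\tau+1)$ leads to $\tg$. Then the probability of not arriving within $kJ$ choices is at most $(1-3^{-J})^k$. Every maneuver takes finite time, so the theorem follows.

We construct plans inductively and renumber the obstacles as we go. The empty plan puts the robot at $\Gamma_1$ at the present time $s_1$. Suppose that for each $j\le k$ some plan puts it within $h$ of $\Gamma_j$ at a time $s_j$, where $s_1<\dots<s_k$. Put
\[
b_k:=s_k+\tau,\qquad \mu_k:=\min_{j\le k}m_j(b_k),
\]
and let the minimum be attained at $j=j(k)$. By Lemma~\ref{l.meet}, the plan for $\Gamma_j$ can be extended so that at time $b_k$ the robot is within $3h$ of the point of $\Gamma_j$ nearest to $\tg$. Append a dash. By Lemma~\ref{l.dash}, this dash either reaches $\tg$ or is stopped after some $f_k$ ticks by a new obstacle. In the latter case, call this obstacle $D_{k+1}$ and put $s_{k+1}:=b_k+f_k+1$. There are only $N$ obstacles, so $\tg$ is reached for some $k\le N$.

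It remains to bound the length $b_k-s_j+1$ of the $k$th extension, where $j=j(k)$. By Lemma~\ref{l.dash},
\[
\mu_{l+1}\le\mu_l-hf_l+\varepsilon(\tau+1),\qquad b_{l+1}-b_l=f_l+\tau+1 .
\]
On the other hand, $\mu_j\le m_j(b_j)\le\mu_k+\varepsilon(b_k-b_j)$. With $F:=f_j+\dots+f_{k-1}$, we obtain
\[
hF-\varepsilon N(\tau+1)\le\mu_j-\mu_k\le\varepsilon F+\varepsilon N(\tau+1).
\]
Since $\varepsilon\le h^2$, this gives $F\le N(\tau+1)$. Hence
\[
b_k-s_j+1=F+(k-j+1)(\tau+1)\le2N(\tau+1).
\]
The successful plan consists of at most $N$ extensions, so its length is at most $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.time}(i)]
Here $\varepsilon\nu\le h^2$ if $c$ is small. Consider one cycle of Law~B, at an obstacle $D_i$. At the start of the cycle, each of the $\nu$ arcs $\alpha_j$ is longer than $h/3$, so they cover $\Gamma_i$. The tour and the return take at most $2\nu$ ticks, during which the boundary moves by at most $2h^2$. So the return is safe, and the dash starts at a time $t$ from a point $z$ with
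\[
|d(z,t)-1|\le2h,\qquad \|z\|\le m_i(t)-1+4h .
\]
Put $\mu:=m_i(t)$. By Lemma~\ref{l.dash}, only another obstacle can stop the dash. Such an obstacle is at least $3-2h$ away from $z$ at time $t$, so a stopped dash lasts $f\ge1/h$ ticks. In the next cycle, $\mu$ is replaced by a number not exceeding
\[
\mu-hf+\varepsilon(2\nu+1)\le\mu-hf/2 .
\]
In the first cycle, $\mu\le\|r_0\|+2$. Hence both the number of cycles and the total duration of the dashes are at most $C(1+\|r_0\|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.time}(ii)]
We drop the index of the obstacle. Suppose that the first dash is stopped, and count time from the start of the first tour. The second tour starts at time $\tau$. A search takes at most $CK^2$ ticks, which is less than $h^2/\varepsilon-1$ by \eqref{small}. So $d\ge1-10h$ during the searches, and they are admissible round trips within a tour.

\emph{A dash from a node satisfying \eqref{exit} reaches the target.} By Lemma~\ref{l.lap}, the first tour passes the marker that is nearest to $\tg$ at time $\tau$. Since $\varepsilon\tau=K$, we get $\|z\|\le m(\tau)-1+K+3h$. Together with $m\ge2$, this gives
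\begin{equation}\label{inner}
m(t)-1\ge\max\{\|z\|-\Delta,1\}\qquad\text{for }\tau\le t\le2\tau+h^2/\varepsilon .
\end{equation}
By Lemma~\ref{l.dash}, a dash that starts from such a node in this period is not stopped. It therefore suffices to show that some step starting in $[\tau,2\tau)$ is followed by a search that finds such a node. Suppose the contrary.

\emph{The second tour passes every marker before $2\tau$.} Otherwise its arcs $\alpha_j$ with $t_j<2\tau$ do not overlap. Consider a window of duration $1/\varepsilon$ and those of its steps that end in $B$. At the end of the window, their arcs lie within $6\Delta+2$ of $z$, and each has length at least $h/(2e)$. By \eqref{area}, there are at most $CK^2$ such steps. So searches occupy at most $CK^4\le1/(2\varepsilon)$ ticks of the window, including a search carried over from the previous window. All other ticks are steps, and Lemma~\ref{l.lap} gives a contradiction.

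\emph{One of the markers leads to an exit.} Some point $y\in\Gamma(\tau)$ is within $\Delta$ of $z$. Let $q$ be the point of $\Gamma(\tau)\cap[\tg,y]$ nearest to $\tg$. By \eqref{inner}, $\|q\|\ge\|z\|-\Delta$. So there is $q'\in[\tg,q]$ with $\|q'\|=\max\{\|z\|-2\Delta,0\}$. At time $\tau$, the segment $[q,q']$ lies in $\{d\ge1\}$ and within $4\Delta$ of $z$. Let the flow carry it. At any time in $[\tau,2\tau]$, its image is a curve in $\{d\ge1\}$ that lies within $5\Delta$ of $z$. One end of this curve is the marker $q$. The other end is $\tg$ or has norm at most $\|z\|-\Delta-1$, so all points within distance $1$ of it satisfy \eqref{exit}.

Consider the step that passes $q$. It ends at a point $x$ within $4h$ of $q$, so $x\in B$ and a search begins. Extend the curve by the segment from $q$ to $x$, and take the corners of all grid cells that meet the extended curve. They form a connected set of nodes in $B$, which contains $x$ and a node satisfying \eqref{exit}. Each of them has $d\ge1-6h-h^2$ throughout the search, so none of them is rejected. Hence the search finds a node satisfying \eqref{exit}, a contradiction.

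The two dashes and the two tours take at most $C(\|r_0\|+\tau)$ ticks. Finally, $\tau\le Cpe^{C\lambda p}$ because $\lambda\ge c/p$.
\end{proof}

\subsection{Proof of Theorem~\ref{th.trap}}\label{s.trap}

From now on we use the original time units, in which the robot has speed at most $1$. Fix a smooth function $\beta:\br\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. In this subsection the target is not at the origin.

\emph{Tiles.} A \emph{tile} is a square with an entry side, a different exit side, and a smooth simple arc that runs through its interior between the midpoints of these sides. Near its ends the arc is straight and perpendicular to the sides. Up to similarity we use two tiles: the straight one, whose arc is a segment, and one fixed turning tile. We divide a tile into $25$ squares, its \emph{children}, which are ordered as follows:
\[
\begin{array}{|ccccc|}\hline
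3&4&15&16&17\\ 2&5&14&19&18\\ 1&6&13&20&25\\ 8&7&12&21&24\\ 9&10&11&22&23\\ \hline
\end{array}
\qquad\qquad
\begin{array}{|ccccc|}\hline
3&4&25&22&21\\ 2&5&24&23&20\\ 1&6&17&18&19\\ 8&7&16&15&14\\ 9&10&11&12&13\\ \hline
\end{array}
\]
The entry is on the left. The exit is on the right in the first array and on the top in the second. Consecutive children share a side, and children $1$ and $25$ occupy the middles of the entry and exit sides. So every child becomes a tile. The arcs of the children join into a smooth simple arc that agrees with the arc of the parent near its ends.

Two smooth simple arcs that cross a disc and agree near their ends are related by a smooth ambient isotopy supported in the interior; see \cite[Section~1.2]{FM12}. For each of the two tiles, fix such an isotopy $H_\eta$, $0\le\eta\le1$, where $H_0$ is the identity and $H_1$ maps the arc of the parent onto the joined arcs of the children. We transfer it to other tiles by similarity and call $\eta$ the \emph{stage}.

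By compactness, there is an absolute constant $a\ge100$ with the following property. In a tile of side at least $a$, at any stage, the arc has curvature at most $1/20$ in absolute value, and its normal segments of half-length $10$ are disjoint. All of them lie in the interior of the tile except the two end segments, which we call \emph{gates}. The two gates of a tile are more than $1$ apart.

\emph{The schedule.} Fix $n\ge1$ and put $a_k:=5^ka$. The tiles of level $n$ are the straight tiles
\[
Q_{n,j}=[ja_n,(j+1)a_n]\times[-a_n/2,a_n/2],\qquad j\in\bz,
\]
directed to the right. The children of $Q_{k,j}$ are $Q_{k-1,25j},\dots,Q_{k-1,25j+24}$, in this order, down to level $0$. For $1\le k\le n$, the stage of $Q_{k,j}$ at time $t$ is
\begin{equation}\label{stage}
\eta_{k,j}(t):=\beta\!\left(\frac{t-(j+\frac12)25^k}{5^{n+k}}\right).
\end{equation}
If a child of $Q_{k,j}$ has positive stage, then
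\[
\big|t-(j+\tfrac12)25^k\big|\le2\cdot5^{n+k-1}+\tfrac12\,25^k<5^{n+k}.
\]
So a tile has positive stage only when all its ancestors have stage $1$.

Let $\Psi^k_t$ act as $H_{\eta_{k,j}(t)}$ in each $Q_{k,j}$ and as the identity elsewhere. The \emph{axis} is the curve
\[
\gamma_t(s):=\Psi^1_t\circ\dots\circ\Psi^n_t(s,0),\qquad s\in\br .
\]
Call a tile \emph{current} if all its ancestors have stage $1$ and it has either level $0$ or stage less than $1$. Current tiles have disjoint interiors, and the axis is the concatenation of their deformed arcs. Let $\mathbf n_t$ be the left unit normal of the axis. By the choice of $a$,
\[
Z_t(s,y):=\gamma_t(s)+y\,\mathbf n_t(s),\qquad |y|<10,
\]
is a smooth family of embeddings of a strip, and $y$ is the signed distance to the axis.

In a nested chain of tiles, at most one stage has a nonzero derivative at any instant. If that tile has level $k$, the derivative is at most $C5^{-n-k}$ in absolute value, and the maps of lower levels are the identity in the tile. Its side is $5^ka$, so
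\begin{equation}\label{slow}
\|\partial_tZ_t\|\le C5^{-n}.
\end{equation}
At most $4\cdot5^{n-k}+1$ tiles of level $k$ have positive stage, and each adds at most $C5^k$ to the length of the axis. So the total added length is at most $Cn5^n$. Put $X(t):=a5^{-n}t$. By \eqref{stage}, all tiles with positive stage lie within horizontal distance $\frac52a_n$ of $X(t)$. Hence $Z_t(s,y)=(s,y)$ for $|s-X(t)|\ge\frac52a_n$.

\emph{The obstacle.} Let $U$ be a smooth hairpin in the strip $|y|\le5$. For $|s|\le5a_n$ it consists of the two walls $3\le|y|\le5$. On the left these are joined by a bend, and on the right they end in two rounded tips. The end pieces do not depend on $n$, and they are chosen so that points at distance less than $2$ from $U$ have unique nearest points in $U$. We put
\[
D(t):=Z_t\big(U+(X(t),0)\big),\qquad r_0:=(-4a_n,0),\qquad \tg:=(0,a_n).
\]

To define the configuration map, take a smooth $\zeta:\br\to[0,1]$ that vanishes for $|s|\le3a_n$ and equals $1$ for $|s|\ge4a_n$. Let $\phi_t$ be the flow of $\dot s=\dot X\,\zeta(s-X(t))$, and put $D_*:=U$ and $\Phi((s,y),t):=Z_t(\phi_t(s),y)$. The flow translates the end pieces rigidly, so $\Phi(U,t)=D(t)$ and Assumption~\ref{a.smooth} holds. It moves points only where $Z_t$ is the identity. By \eqref{slow}, all material speeds are at most $C5^{-n}$. The curvature bound and the length estimate show that the perimeter is at most $Cn5^n$.

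A point at distance less than $2$ from $D(t)$ has the form $Z_t(s,y)$ with $|y|<7$. If $|s-X(t)|\le4a_n$, its nearest point in $D(t)$ lies on the same normal segment and is unique, because $y$ is the signed distance to the axis. Otherwise $D(t)$ is locally a translate of $U$. Also $d(r_0,0)=3$ and $d(\tg,t)\ge a_n/2$. So Assumption~\ref{a.clear} holds.

Take the largest $n$ for which the perimeter bound $Cn5^n$ does not exceed $p$. Then $5^{-n}\le C\ln p/p$. Thus the scene belongs to $\cls(p,\lambda)$ and obeys the stated bound on material speeds.

\emph{The robot cannot escape.} It starts in the corridor between the walls. While it is there, write $r(t)=Z_t(s(t),y(t))$. Without a collision it can leave only through the mouth $s=X(t)+5a_n$.

Let $j\ge0$ be an integer and $t\in[j,j+1]$. For the level $k$ ancestor of $Q_{0,j}$, the numerator in \eqref{stage} is at most $25^k/2$ in absolute value, so the stage is $1$. Hence $Q_{0,j}$ is current throughout $[j,j+1]$. Its gates are steady cross-sections of the strip, with constant coordinates $s=s_j$ and $s=s_{j+1}$. The notation is consistent, because at time $j+1$ the exit gate of $Q_{0,j}$ is the entry gate of $Q_{0,j+1}$. All maps $\Psi^k_t$ preserve the tiles of level $n$, so $s_j$ and $s_{j+1}$ are within $a_n$ of $X(t)$. Thus both gates lie behind the mouth.

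Suppose that at time $j$ the robot is in the corridor and $s(j)\le s_j$. This is true for $j=0$, since $s_0=0$. To attain $s=s_{j+1}$ by time $j+1$, it would have to visit both gates of $Q_{0,j}$ within one time unit. They are more than $1$ apart. So the robot stays in the corridor and $s(j+1)\le s_{j+1}$. By induction it stays there forever, whereas $\tg$ is never in the corridor. \qed

\subsection{Proof of Theorem~\ref{th.det}}

We surround the target with staggered rows of ellipses. Near the robot the rows drift outwards. The ellipses then shrink to discs and are carried back inside on the far side of the target.

Put $\ell:=p/4$, and take an even $M$ so large that $R:=M\ell/(2\pi)\ge\ell^3$. We use polar coordinates $(\varrho,\psi)$ about $\tg$. The rays $\psi=\psi_i:=2\pi i/M$ are called \emph{columns}. Adjacent columns differ by the angle $\ell/R$. The robot starts at $\varrho=2R$.

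\emph{Tracks and stations.} For $1\le i\le M/2$, the $i$th \emph{track} is the boundary of the half-annulus
\[
|\varrho-R|\le(3+i/10)\,\ell,\qquad \psi_i\le\psi\le\psi_i+\pi,
\]
with its corners slightly rounded. Every column carries exactly one track. All tracks lie in $|\varrho-R|<R/2$ and run along a polar grid of mesh at least $\ell/10$. Two tracks meet only where a radial side of one crosses a circular side of the other.

We mark \emph{stations} on the tracks. On the $i$th column, within $|\varrho-R|\le\frac52\ell$, they are the points $\varrho=R+20j$ with $j\equiv i\pmod2$. Elsewhere consecutive stations are between $40$ and $80$ apart along the track, and every crossing is the midpoint of a gap of length $80$ on both of its tracks. This is possible because $\ell$ is large. Initially one obstacle is centered at each station.

\emph{The motion.} Divide time into epochs of duration $\ell/2$. In each epoch, let $\varphi$ increase smoothly from $0$ to $1$, with $\dot\varphi\le C/\ell$ and with $\varphi$ constant near both ends. A track is \emph{active} if one of its two columns is within the angle $1/2$ of the robot at the start of the epoch. On an active track every center moves to the next station, in the direction that is outward on this column. The fraction of the gap that it has covered is $\varphi$, except that a center traversing a crossing along a circular side uses $\varphi^2$. The centers on the other tracks rest.

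Let $\bar\psi(t)$ interpolate, with weight $\varphi$, between the continuously tracked polar angles of the robot at the starts of the previous and the present epoch. In the first epoch, $\bar\psi$ is the initial angle. The obstacle centered at $(\varrho,\psi)$ is the ellipse with radial semi-axis $1$ and transversal semi-axis
\[
b=1+(\ell-6)\,\beta\Big(\frac{\varrho-R}\ell\Big)\,\beta\big(10(\psi-\bar\psi)\big),
\]
where $\psi-\bar\psi$ is reduced to $(-\pi,\pi]$. Its configuration map stretches the unit disc transversally by $b$ and translates it.

The motion in an epoch depends only on the trajectory up to the start of the epoch. So a deterministic causal controller generates, epoch by epoch, one well-defined scene. If the robot collides, it has failed, and we freeze the scene at the end of that epoch.

\emph{The robot stays outside.} We show by induction that, in the absence of collisions, $\varrho>R+1$ at the start of every epoch and $\varrho>R-20$ at all times. As long as the latter holds, the angle of the robot changes by at most $\ell/(2R-40)$ per epoch. Hence it stays within $0.01$ of $\bar\psi$, and $|d\bar\psi/dt|\le C/R$.

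Near the robot, the rows that start the epoch at radii $R$ and $R-20$ have radii $\varrho_1=R+40\varphi$ and $\varrho_2=\varrho_1-20$. They consist of ellipses with $b=\ell-5$. The major axes of the $k$th row lie in the layer $\varrho_k\le\varrho\le\varrho_k+1$, and each subtends an angle of at least $(\ell-6)/R$ on either side of its column. So the first layer can be crossed only by coming within the angle $6/R$ of an odd column, and the second only by coming that close to an even column. To cross both, the robot must change its angle by at least $(\ell-12)/R$. This is more than one epoch allows. Hence $\varrho>\varrho_2$ throughout the epoch, and $\varrho>R+20$ at its end. This completes the induction, so the robot never reaches $\tg$.

\emph{The scene is admissible.} Each perimeter is at most $4(b+1)\le p$. The centers have speed at most $C/\ell$, and $|\dot b|\le C/\ell+C\ell/R\le C/\ell$. An ellipse with $b>1$ moves along a column and does not rotate. So all material speeds are at most $C/p$.

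The obstacles are convex and far from $\tg$ and $r_0$. For Assumption~\ref{a.clear} it remains to check that they stay at least $4$ apart. An ellipse with $b>1$ is centered where $|\varrho-R|<2\ell$ and $|\psi-\bar\psi|<0.2$. All columns near it are active and move in step. There the rows are $20$ apart, and every ellipse lies within $2$ of the circle through its center. Neighbors in a row are at least $9$ apart, since $b\le\ell-5$ and their centers are at least $2\ell-1$ apart.

The remaining obstacles are unit discs. Since $80(\varphi-\varphi^2)\le20$, consecutive centers stay at least $20$ apart along their track, and hence more than $10$ apart in the plane. At a crossing of two active tracks, the two approaching centers are at distances $80|\varphi-\frac12|$ and $80|\varphi^2-\frac12|$ from the crossing along the tracks. The larger of these numbers exceeds $8$, and the tracks are perpendicular, so the centers are more than $6$ apart. The centers on a resting track stay $40$ away from its crossings along the track. Thus the scene belongs to $\cls(p,\lambda)$ whenever $\lambda\ge C/p$. \qed

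\begin{remark}
The last proof applies to each trajectory separately. So for $p\ge p_0$ and $\lambda\ge C/p$, obstacles that are allowed to react to the robot also defeat every randomized causal controller. Theorem~\ref{th.rand} therefore needs the scene to be fixed in advance.
\end{remark}

\end{document}
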